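\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,txfonts}
\usepackage{enumitem}

\newcommand{\rimp}{\Rightarrow}
\newcommand{\dimp}{\Leftrightarrow}
\newcommand{\says}{\strictif}
\newcommand{\signs}{~\mathit{sig}~}
\newcommand{\entails}{\rightarrowtail}
\newcommand{\Rsays}{R_\strictif}
\newcommand{\Rsigns}{R_{\mathit{sig}}}
\newcommand{\Rentails}{R_\entails}
\newcommand{\terms}{\mathcal{T}}
\newcommand{\formulas}{\mathcal{F}}
\newcommand{\Agents}{\mathcal{A}}
\newcommand{\this}{\tau}
\newcommand{\wt}{\mathit{wt}}

\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Proposition~\ref{prop:sound}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Simpler Treatment of Signature in Counterparts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper gives a simpler proof of van der Meyden's result on contracts signed in counterparts. The setting is his modal logic of signature and assent, in which every agent assents to the existence of every signature. The result is that a finite group whose members all sign ``if we all sign this sentence, then $\phi$'' has common assent to $\phi$, and that every finite group has common assent to this fact. The supporting claims are also proved: the semantics of self-reference is well defined, and the logic is sound for models meeting his three constraints. Well-definedness is reduced to a single inequality, and the derivation takes seven lines and uses fewer axioms than before. For the language without self-reference, his limit construction of models is replaced by a structural recursion.
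\end{abstract}

\section{Introduction}

The connection between agreement and common knowledge has been studied at least since Lewis's work on convention \cite{Lew69}. In computer science, it was developed by Halpern and Moses \cite{HM90}, who use the handshake that seals an agreement as an illustration. Many contracts, however, are concluded without a handshake or a meeting. They are signed \emph{in counterparts}: each party signs a separate copy, and none intends to be bound unless all the others sign too.

Van der Meyden \cite{vdM21} has given a logical account of this practice. His language has formulas $A \signs t$, for ``$A$ has signed the text $t$'', and $A \says \phi$, for ``$A$ assents to $\phi$''. It also has a construct $\this x.\psi$, which asserts $\psi$ while using $x$ as a name for its own text. A contract with terms $\phi$ among a finite group $G$ is represented by
$$c \;=\; \this x.\Big(\Big(\bigwedge_{A\in G} A \signs x\Big) \rimp \phi\Big)~.$$
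His main result, which is spread over several propositions and a discussion of common assent, has three parts.
\begin{enumerate}
\item The semantics of the language is well defined, in spite of self-reference.
\item The axioms and rules are sound for models satisfying three constraints.
\item It is derivable that, if all members of $G$ sign $c$, then each assents to $\phi$, the group $G$ has \emph{common assent} to $\phi$ (the analogue of common knowledge), and every finite group has common assent to the fact that $G$ does.
\end{enumerate}
The third part depends on an axiom by which all agents acknowledge all signatures.

We prove these three parts with the same logic, models and conclusions, and without assuming any result of \cite{vdM21}. The original derivation for the third part is already short. We shorten it further, by reasoning about $c$ directly inside the assent operator, so that no rules for reasoning inside entailment or common assent are needed.

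The larger saving is in the semantics, which accounts for the two long arguments of \cite{vdM21}. The first shows that evaluation terminates. It uses a lexicographic induction, because unfolding $\this$ can make a formula longer. But all of the growth takes place inside quoted text. If quoted text is not counted, every step of evaluation makes the formula smaller. The second argument builds models, for the language without $\this$, as limits of infinite sequences of approximations. We obtain the same models by one recursion on terms.

Sections~\ref{sec:logic} and~\ref{sec:sem} present the logic and its semantics, with the first two parts of the result. The third is proved in Section~\ref{sec:main}, and Section~\ref{sec:models} treats the construction of models. Section~\ref{sec:related} compares the proofs with earlier work, and Section~\ref{sec:concl} concludes. The routine check of soundness is in an appendix.

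\section{A Logic} \label{sec:logic}

The definitions in this section are those of \cite{vdM21}. Fix disjoint sets of agents $A,B,\ldots \in \Agents$, atomic propositions $p$, variables $x$, and operator names $o^n$ of each arity $n\geq 0$. A \emph{group} $G,H,K,\ldots$ is a finite nonempty set of agents. The sets $\terms$ of terms and $\formulas\subset\terms$ of formulas are generated by
$$\begin{array}{l}
t ::= x \mid A \mid o^n(t_1,\ldots,t_n) \mid \phi \\
\phi ::= p \mid A \signs t \mid \phi\land\phi \mid \neg\phi \mid t\entails\phi \mid A\says\phi \mid G\says^\omega\phi \mid \this x.\phi
\end{array}$$
Intuitively, $t\entails\phi$ says that $\phi$ is part of the meaning of the text $t$, and $G\says^\omega\phi$ says that $G$ has common assent to $\phi$. The other Boolean connectives are abbreviations, and $G\says\phi$ abbreviates $\bigwedge_{A\in G} A\says\phi$.

We call the term $t$ in $A\signs t$ or $t\entails\phi$ \emph{quoted}. The operator $\this x$ binds $x$, including its occurrences in quoted terms. A \emph{sentence} is a formula without free variables, and $\phi[x\mapsto t]$ is the result of replacing the free occurrences of $x$ in $\phi$ by $t$. If $\this x.\phi$ is a sentence, then so is $\phi[x\mapsto\this x.\phi]$.

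Derivations consist of sentences, and $\vdash\phi$ means that $\phi$ has a derivation from the following schemas.\footnote{The numbering follows \cite{vdM21}. We correct a misprint there in \ref{ax:fix}, where the last $\phi$ appears as $\psi$.}

\medskip\noindent{\bf Axioms:}
\begin{enumerate}[label=\textbf{Ax\arabic*},leftmargin=4em,itemsep=0pt]
\item \label{ax:prop} Instances of propositional tautologies
\item \label{ax:refl} $\phi\entails\phi$
\item \label{ax:Kent} $((t\entails\phi)\land(t\entails(\phi\rimp\psi)))\rimp(t\entails\psi)$
\item \label{ax:sign} $((A\signs t)\land(t\entails\phi))\rimp A\says\phi$
\item \label{ax:Ksays} $((A\says\phi)\land(A\says(\phi\rimp\psi)))\rimp A\says\psi$
\item \label{ax:lift} $(B\signs t)\rimp A\says(B\signs t)$
\item \label{ax:liftent} $(t\entails\phi)\rimp A\says(t\entails\phi)$
\item \label{ax:self} $(\this x.\phi)\dimp\phi[x\mapsto\this x.\phi]$
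\item \label{ax:fix} $(G\says^\omega\phi)\dimp G\says(\phi\land G\says^\omega\phi)$
\end{enumerate}

\noindent{\bf Rules of Inference:}
\begin{enumerate}[label=\textbf{R\arabic*},leftmargin=4em,itemsep=0pt]
\item \label{r:MP} From $\phi$ and $\phi\rimp\psi$ infer $\psi$.
\item \label{r:Nent} From $\phi$ infer $t\entails\phi$.
\item \label{r:Nsays} From $\phi$ infer $A\says\phi$.
\item \label{r:Nomega} From $\phi$ infer $G\says^\omega\phi$.
\item \label{r:ind} From $\phi\rimp G\says(\phi\land\psi)$ infer $\phi\rimp G\says^\omega\psi$.
\end{enumerate}

\section{Semantics} \label{sec:sem}

A \emph{model} $M=\langle W,\Rsigns,\Rentails,\Rsays,\pi\rangle$ consists of a set $W$ of worlds, relations
$$\Rsigns\subseteq W\times\Agents\times\terms,\qquad \Rentails\subseteq\terms\times W,\qquad \Rsays\subseteq W\times\Agents\times W,$$
and a map $\pi$ from worlds to sets of atomic propositions. A \emph{$G$-step} leads from $w$ to $u$ when $(w,A,u)\in\Rsays$ for some $A\in G$. A \emph{$G$-path} is a finite sequence of one or more consecutive $G$-steps. Satisfaction of sentences is governed by these clauses:
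\begin{itemize}[itemsep=0pt]
\item $M,w\models p$ iff $p\in\pi(w)$,
\item $M,w\models A\signs t$ iff $(w,A,t)\in\Rsigns$,
\item $M,w\models\phi\land\psi$ iff $M,w\models\phi$ and $M,w\models\psi$,
\item $M,w\models\neg\phi$ iff not $M,w\models\phi$,
\item $M,w\models t\entails\phi$ iff $M,u\models\phi$ whenever $(t,u)\in\Rentails$,
\item $M,w\models A\says\phi$ iff $M,u\models\phi$ whenever $(w,A,u)\in\Rsays$,
\item $M,w\models G\says^\omega\phi$ iff $M,u\models\phi$ whenever a $G$-path leads from $w$ to $u$,
\item $M,w\models\this x.\phi$ iff $M,w\models\phi[x\mapsto\this x.\phi]$.
\end{itemize}
In \cite{vdM21}, the clause for $G\says^\omega\phi$ requires instead that the $k$-fold iterate $G\says\cdots G\says\phi$ hold for every $k\geq 1$. The two clauses are interchangeable: by the clauses for $\land$ and $\says$, this iterate holds at $w$ just when $\phi$ holds at the end of each $G$-path of $k$ steps from $w$.

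It has to be shown that the clause for $\this$ does not make the definition circular.

\begin{proposition} \label{prop:wf}
In every model, exactly one relation between worlds and sentences obeys the clauses above. The tree of recursive calls made in evaluating a sentence at a world has finite height.
\end{proposition}

\begin{proof}
Let the \emph{weight} of a formula count its connectives, modalities and binders outside quoted terms:
$$\wt(p)=\wt(A\signs t)=0,\qquad \wt(\phi\land\psi)=\wt(\phi)+\wt(\psi)+1,$$
$$\wt(\neg\phi)=\wt(t\entails\phi)=\wt(A\says\phi)=\wt(G\says^\omega\phi)=\wt(\this x.\phi)=\wt(\phi)+1.$$
A variable is not a formula, so substitution in a formula changes only quoted terms, which the weight ignores. Hence
$$\wt(\phi[x\mapsto\this x.\phi])=\wt(\phi)<\wt(\this x.\phi)~.$$
The calls in the other clauses lower the weight by definition. Thus the clauses are a recursion on weight, and the tree for $\phi$ has height at most $\wt(\phi)$.
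\end{proof}

A sentence is \emph{valid} in $M$ if it holds at every world of $M$. The intended models obey three constraints.
\begin{itemize}[leftmargin=4em,itemsep=0pt]
\item[SC1.] If $\phi$ is a sentence and $(\phi,u)\in\Rentails$, then $M,u\models\phi$.
\item[SC2.] If $(w,A,t)\in\Rsigns$ and $(w,A,u)\in\Rsays$, then $(t,u)\in\Rentails$.
\item[SC3.] If $(w,B,t)\in\Rsigns$ and $(w,A,u)\in\Rsays$, then $(u,B,t)\in\Rsigns$.
\end{itemize}
Intuitively, a sentence means at least what it says, agents stand by what they sign, and nobody can deny a signature.

\begin{proposition} \label{prop:sound}
In a model satisfying SC1--SC3, axioms \ref{ax:prop}--\ref{ax:fix} are valid and rules \ref{r:MP}--\ref{r:ind} preserve validity. Hence every derivable sentence is valid in such a model.
\end{proposition}

The appendix checks each axiom and rule.

\section{Counterpart Signatures and Common Assent} \label{sec:main}

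We use the familiar fact that assent is closed under derivable consequence, in the following form.
\begin{itemize}[leftmargin=4em]
\item[(N)] If $\vdash\sigma\rimp K\says\alpha_i$ for $i=1,\ldots,n$, and $\vdash(\alpha_1\land\cdots\land\alpha_n)\rimp\beta$, then $\vdash\sigma\rimp K\says\beta$.
\end{itemize}
To see this, rewrite the last premise as $\alpha_1\rimp(\cdots\rimp(\alpha_n\rimp\beta))$. For each $A\in K$, apply \ref{r:Nsays} and then \ref{ax:Ksays} $n$ times to get $\sigma\rimp A\says\beta$, and conjoin the results.

\begin{proposition} \label{prop:main}
Let $G$ and $H$ be groups, let $\phi$ be a sentence, and put
$$c=\this x.\Big(\Big(\bigwedge_{A\in G}A\signs x\Big)\rimp\phi\Big),\qquad \sigma=\bigwedge_{A\in G}A\signs c~.$$
Then
$$\vdash\sigma\rimp G\says\phi,\qquad \vdash\sigma\rimp G\says^\omega\phi,\qquad \vdash\sigma\rimp H\says^\omega(G\says^\omega\phi)~.$$
None of \ref{ax:Kent}, \ref{ax:liftent}, \ref{ax:fix}, \ref{r:Nent} and \ref{r:Nomega} is needed.
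\end{proposition}

\begin{proof}
Leaving propositional steps implicit, we derive the following, where $K$ is any group.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
(1) & $\sigma\rimp K\says\sigma$ & \ref{ax:lift} for each conjunct of $\sigma$, and (N)\\
(2) & $\sigma\rimp G\says c$ & \ref{ax:sign}, with $c\entails c$ from \ref{ax:refl}\\
(3) & $(\sigma\land c)\rimp(\sigma\land\phi)$ & \ref{ax:self}, which reads $c\dimp(\sigma\rimp\phi)$\\
(4) & $\sigma\rimp G\says(\sigma\land\phi)$ & (N), from (1) with $K=G$, (2) and (3)\\
(5) & $\sigma\rimp G\says^\omega\phi$ & \ref{r:ind}, from (4)\\
(6) & $\sigma\rimp H\says(\sigma\land G\says^\omega\phi)$ & (N), from (1) with $K=H$ and (5)\\
(7) & $\sigma\rimp H\says^\omega(G\says^\omega\phi)$ & \ref{r:ind}, from (6)
\end{tabular}
\end{center}
The first claim follows from (4) by (N). The other two are (5) and (7).
\end{proof}

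Intuitively, each party assents both to the contract and to the fact that everyone has signed it, and these two things together yield the terms.

The same lines cover a contract $t$, any term without free variables, whose meaning is fixed by convention. Put $\sigma_t=\bigwedge_{A\in G}A\signs t$. Replace $c$ by $\sigma_t\rimp\phi$, and $\sigma$ by $\sigma_t\land(t\entails(\sigma_t\rimp\phi))$. Then (1) follows from \ref{ax:lift}, \ref{ax:liftent} and (N), line (2) follows from \ref{ax:sign}, and (3) is a tautology. Lines (4)--(7) are unchanged. This includes Proposition~3 of \cite{vdM21}.

\section{Constructing Models} \label{sec:models}

The main result does not depend on this section. Models are needed, however, to show that something is \emph{not} derivable. Constraint SC1 looks like an obstacle to building them, as it concerns all sentences. But it holds vacuously for a sentence that $\Rentails$ relates to no world, and SC2 requires worlds only for terms that have been signed. So it is enough to attend to the signed terms.

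In both of the following examples $W=\{w_0,w_1\}$, $\pi(w_0)=\emptyset$ and $\pi(w_1)=\{p\}$. The same signatures are present at both worlds, so SC3 holds.

\begin{example} \label{ex:signers}
Take $c$ and $\sigma$ as in Proposition~\ref{prop:main}, with $\phi=p$, and let $S\subseteq G$ be the set of parties who have signed. Put $U=\{w_1\}$ if $S=G$, and $U=W$ otherwise. Define
$$\Rsigns=W\times S\times\{c\},\qquad \Rentails=\{c\}\times U,\qquad \Rsays=W\times\Agents\times U~.$$
Then $\sigma$ holds everywhere if $S=G$, and nowhere otherwise. In either case $c$ holds exactly on $U$, which gives SC1. Every step ends in $U$, which gives SC2.

If $S=G$, then $\sigma$ holds and no agent assents to $\neg p$. If $S\neq G$, then no agent assents to $p$. By Proposition~\ref{prop:sound}, the logic is consistent, signing this contract does not force inconsistent assent, and assent to $p$ is not derivable from an incomplete set of signatures. \qed
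\end{example}

\begin{example} \label{ex:naive}
Example~1 of \cite{vdM21} shows that signatures by $A$ on $s_A=((B\says p)\rimp p)$ and by $B$ on $s_B=((A\says p)\rimp p)$ do not yield assent to $p$. Its entailment relation, obtained there as a limit, can be replaced by a finite one. Take
$$\Rsigns=W\times\{(A,s_A),(B,s_B)\},\quad \Rentails=\{s_A,s_B\}\times W,\quad \Rsays=W\times\Agents\times W~.$$
No agent assents to $p$ at either world. Hence $s_A$ and $s_B$ hold everywhere, which gives SC1. Both signed terms are related to all worlds, which gives SC2. \qed
\end{example}

One may prefer models in which every formula means \emph{exactly} what it says. Proposition~2 of \cite{vdM21} supplies these for the language without self-reference, and it too has a direct proof. Write $M(R)$ for $M$ with $R$ in place of $\Rentails$.

\begin{proposition} \label{prop:extend}
Restrict $\terms$ and $\formulas$ to expressions containing neither variables nor $\this$. Let $M$ be a model and let $R^0\subseteq(\terms\setminus\formulas)\times W$. There is a relation $R\subseteq\terms\times W$ that agrees with $R^0$ on $\terms\setminus\formulas$ and satisfies $(\phi,w)\in R$ iff $M(R),w\models\phi$, for all $\phi\in\formulas$ and $w\in W$.
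\end{proposition}

\begin{proof}
Define $V(t)\subseteq W$ by recursion on the term $t$. If $t$ is not a formula, put $V(t)=\{w\mid(t,w)\in R^0\}$. Put $V(t\entails\psi)=W$ if $V(t)\subseteq V(\psi)$, and $V(t\entails\psi)=\emptyset$ otherwise; this is legitimate because $t$ and $\psi$ are both proper subterms. For all other formulas use the satisfaction clauses, reading $u\in V(\psi)$ for $M,u\models\psi$.

Let $R=\{(t,w)\mid w\in V(t)\}$. By construction, the relation $w\in V(\phi)$ obeys every satisfaction clause of $M(R)$. These clauses determine satisfaction uniquely, so $w\in V(\phi)$ iff $M(R),w\models\phi$.
\end{proof}

The restriction on the language cannot be dropped. The sentence $\lambda=\this x.(x\entails(p\land\neg p))$ holds everywhere if $\Rentails$ relates $\lambda$ to no world, and holds nowhere otherwise. So, when $W\neq\emptyset$, the worlds related to $\lambda$ are never exactly those at which it holds.

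\section{Related Work} \label{sec:related}

The logic, the contract $c$ and the results reproved here are due to van der Meyden \cite{vdM21}. His are the only earlier proofs of which we are aware. They compare with ours as follows.
\begin{itemize}
\item Proposition~\ref{prop:wf} is his Proposition~4, here also covering $\says^\omega$. He shows that substitution preserves the nesting depth of unquoted $\this$'s, and then argues by cases in a lexicographic induction on depth and length. The observation that substitution affects only quoted positions is his. We apply it to a measure that falls in every clause, which makes the lexicographic induction unnecessary.

\item Proposition~\ref{prop:sound} corresponds to his Propositions~1, 5 and~8. The verification is the standard one, with paths in place of inductions on iterated assent.

\item Proposition~\ref{prop:main} comprises his Proposition~7, its extension to several parties, and the conclusions about signed contracts in his Section~8. He first derives $c\entails(\sigma\rimp\phi)$, which takes \ref{ax:Kent} and \ref{r:Nent}, and at the end reasons inside $\says^\omega$. We avoid both steps. Line (2) is the step he uses for offer and acceptance, and the passage from (4) to (5) is also his.

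\item Proposition~\ref{prop:extend} is his Proposition~2. His proof introduces an entailment depth, a hierarchy of equivalences between relations, a lemma proved by nested induction, and the union of an infinite chain of relations. None of these is needed here.
\end{itemize}

Our tools are standard. Measuring a formula by its logical symbols, so that substitution of terms has no effect, is usual in predicate logic and appears in Gentzen's work \cite{Gen35}. The description of common knowledge by paths and the induction rule can be found in \cite{HM90,FHMV95}. The role of $\sigma$, a fact that is evident to all and indicates the conclusion to each, is that of a basis for common knowledge in the sense of Lewis \cite{Lew69}.

Mutually conditional commitments have also been handled in other ways. Bartoletti and Zunino \cite{BZ10} add to intuitionistic logic a contractual implication that discharges circular promises. In game theory, Tennenholtz \cite{Ten04} uses programs that inspect one another's text, and Peters and Szentes \cite{PS12} use contracts that refer to one another's G\"odel codes.

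\section{Conclusion} \label{sec:concl}

Van der Meyden's account of signature in counterparts rests on two facts. Self-reference is harmless because it alters only quoted text. Common assent follows because every agent acknowledges the signatures.

Both arguments should carry over to the temporal and deontic extensions proposed in \cite{vdM21}. In particular, Proposition~\ref{prop:wf} is unaffected by any new operator on formulas whose clause consults only the truth of its arguments. We have not addressed completeness, or settings in which signatures are not public and \ref{ax:lift} fails.

\appendix

\section*{Appendix}

We supply the verification deferred from Section~\ref{sec:sem}.

\begin{restated}
In a model satisfying SC1--SC3, axioms \ref{ax:prop}--\ref{ax:fix} are valid and rules \ref{r:MP}--\ref{r:ind} preserve validity. Hence every derivable sentence is valid in such a model.
\end{restated}

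\begin{proof}
The Boolean clauses give \ref{ax:prop} and \ref{r:MP}. Each of $t\entails\phi$, $A\says\phi$ and $G\says^\omega\phi$ asserts that $\phi$ holds throughout a set of worlds that does not depend on $\phi$. So these three operators distribute over implication and preserve validity, which gives \ref{ax:Kent}, \ref{ax:Ksays} and \ref{r:Nent}--\ref{r:Nomega}.

Axioms \ref{ax:refl}, \ref{ax:lift} and \ref{ax:self} restate SC1, SC3 and the clause for $\this$, respectively. Axiom \ref{ax:liftent} holds because the truth of $t\entails\phi$ is the same at all worlds. For \ref{ax:sign}, let $A\signs t$ and $t\entails\phi$ hold at $w$, and let $(w,A,u)\in\Rsays$. Then $(t,u)\in\Rentails$ by SC2, so $\phi$ holds at $u$.

Axiom \ref{ax:fix} holds because a $G$-path is precisely a $G$-step followed either by nothing or by a $G$-path. For \ref{r:ind}, validity of the premise means that every $G$-step from a world satisfying $\phi$ ends at a world satisfying $\phi\land\psi$. By induction on length, so does every $G$-path from such a world, and the conclusion is valid.
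\end{proof}

\end{document}
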